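# Tolerating More Adversaries Through Higher-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank matrix when an adversary controls whole rows and columns, at most $F$ in each neighborhood of the graph of revealed entries. Ma and Olshevsky proposed the M-MSR algorithm for this model. We show that the rank of the *estimate* limits how far such an algorithm can be improved, and we determine the trade-off. For a fully revealed $n\times n$ rank-one matrix and $F<n/2$, the least possible output rank is exactly the largest odd integer not exceeding $n/(n-2F)$. More generally, consider rank-$r$ matrices in general position and any graph of large maximum degree $\Delta$. As long as recovery is possible at all, the least output rank jumps from $r$ to $3r,5r,7r,\dots$ as $F/\Delta$ passes $1/3,2/5,3/7,\dots$.

We then apply these bounds to Erdős–Rényi graphs. When $np\gg\log n$, M-MSR tolerates a fraction $1/3$ of adversaries, where the previously stated fraction was of order $1/\log\log n$. No algorithm with output rank one or two does asymptotically better, while output rank three reaches $2/5$.

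## 1 Introduction

Motivated by crowdsourcing with adversarial workers, Ma and Olshevsky [1] considered completing a rank-one matrix in which an unknown set of rows and columns is corrupted. Their M-MSR algorithm maintains two vectors and returns their outer product. For a fixed number of adversaries per neighborhood, they showed that it is optimal on random graphs within a class of "skew-nonamplifying" methods.

A rank-one answer seems the obvious choice when the truth has rank one. However, the answer only has to be right on the uncorrupted entries, and insisting on rank one has a cost. Suppose we observe

$$
\begin{pmatrix}1&1/2&2\\ 2&1&1/2\\ 1/2&2&1\end{pmatrix}
$$

and know that one row and one column are corrupted. Deleting row $i$ and column $i$ leaves a rank-one matrix for every $i$, and each entry survives one of these deletions. An estimate that is safe in all three cases must therefore equal the observed matrix, which has rank three.

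This example is the first in a sequence that forces ranks $3,5,7,\dots$. Our main result is that, up to lower-order terms in $F$, the sequence is extremal on every graph and for every true rank. The data may admit exponentially many explanations, and we show that one matrix of small rank agrees with all of them.

**Notation and conventions:** Matrices are $n\times n$ with $n\ge r$. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$. Algorithms have unlimited running time unless we say otherwise.

## 2 Related Work

**Matrix completion:** The closest work is [1], which builds on the alternating method of Gamarnik and Misra [2]. Fattahi and Sojoudi [3] also return a rank-one factorization. Chen et al. [4] and Klopp et al. [5] prove upper and lower bounds for corrupted columns, in terms of the rank of the true matrix. Ding et al. [6] show that robust matrix recovery can survive an overspecified rank. We know of no earlier result showing that overspecification is necessary, or determining how much is needed.

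**Byzantine agreement:** The $3\times3$ example is a matrix form of the three-scenario argument of Fischer, Lynch and Merritt [7]. Longer cyclic arguments appear in work on partial broadcast [8]. Our Lemma 1 adapts the two-set cut argument of Pelc and Peleg [9]. Trimmed averaging was analyzed in [10, 11], and on random graphs with fixed $F$ in [12]. Our analysis of M-MSR uses the range-contraction and frozen-set arguments of those papers. Alon, Mossel and Pemantle [13] use expansion to exploit an honest majority in a related detection problem.

**Combinatorial tools:** Balanced sets come from the theory of gain graphs [14]. When all our transition matrices are $\pm1$, the unbalanced triples form a 3-graph in which any four points span zero or two edges. Frankl and Füredi [15] showed that these arise from points on a circle or from one six-point example. Their theorem suggested the four-point and six-point argument in Lemma 4, which handles arbitrary, noncommuting transitions. Theorem 3 uses the container method of Kleitman and Winston [16].

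## 3 Problem Setup and Formulation

Let $\mathcal M_r$ be the set of matrices $M_{ij}=y_iz_j$, with $y_i\in\mathbb R^{1\times r}$ and $z_j\in\mathbb R^{r\times1}$, such that any $r$ of the $y_i$ are linearly independent, as are any $r$ of the $z_j$. Thus $\mathcal M_1$ consists of the rank-one matrices without zero entries. Our results hold whether or not $M$ is also required to be positive. Statements about M-MSR assume positivity, as in [1].

We observe $X_{ij}$ for $(i,j)\in\Omega$. The bipartite graph $\mathcal G(\Omega)$ has the rows and columns as nodes and $\Omega$ as edges. Its minimum and maximum degrees are $\delta$ and $\Delta$.

**Definition 1** ([1]). *A set of nodes is **$F$-local** if every node of the graph has at most $F$ neighbors in it.*

**Definition 2.** *An **explanation** of the data is a pair $(M,B)$, with $M\in\mathcal M_r$ and $B$ an $F$-local set, such that $X_{ij}=M_{ij}$ whenever $(i,j)\in\Omega$ and $i,j\notin B$. Nodes outside $B$ are **normal**. An entry, revealed or not, is normal if its row and column are.*

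Entries in a row or column of $B$ are arbitrary. This is the whole-row and whole-column corruption described in Section 3 of [1].

**Definition 3.** *An algorithm, given $\Omega$, $r$ and $F$, **tolerates $F$** if for all data and every explanation $(M,B)$, its output equals $M$ on the normal entries. Its **output rank** is the largest rank of a matrix it returns.*

For iterative methods we ask for convergence on the normal entries, and the rank bound applies to each iterate.

**M-MSR:** The algorithm of [1] takes positive data and starts from fixed positive vectors $u(0),v(0)$. Row $i$ collects the numbers $X_{ij}/v_j$ from its neighbors. It discards the $F$ largest of those strictly above $u_i$, or all of them if there are fewer, and does the same with the smallest of those strictly below. It then replaces $u_i$ by a convex combination of the rest, with weights at least a fixed $\alpha>0$. The columns next do the same with $X_{ij}/u_i$. The estimate is $uv^\top$.

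We address two questions:

(i) What output rank is needed to tolerate $F$ on a given graph?

(ii) How many adversaries does M-MSR tolerate, and how much better can any algorithm do?

## 4 The Circular Attack and the Gluing Method

**The attack.** Let $q=2h+1$. For $a,b\in\mathbb Z_q$, let $\sigma(a,b)$ be the representative of $a-b$ in $\{-h,\dots,h\}$, and put $C_{ab}=2^{\sigma(a,b)}$. Given a coloring $c$ of the nodes by $\mathbb Z_q$ and a positive $M^0\in\mathcal M_r$, the adversary presents

$$X_{ij}=C_{c(i),c(j)}\,M^0_{ij}.\tag{1}$$

Such an $M^0$ exists, for example with Vandermonde factors. We will see that $X$ has rank $r$ on any $h+1$ consecutive colors, but rank $qr$ overall.

**The method.** Each explanation supplies factors on its normal nodes, determined up to a change of basis. The next definition records how they overlap.

**Definition 4.** *An **atlas** is a finite family $\mathcal A$ of **charts**. A chart $a$ consists of a node set $N_a$ and vectors $y_i^a\in\mathbb R^{1\times r}$, $z_j^a\in\mathbb R^{r\times1}$ for its rows and columns. We require:*

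1. *The complement of each $N_a$ is $F$-local.*
2. *Within a chart, any $r$ row vectors are independent, as are any $r$ column vectors.*
3. *There are invertible matrices $g_{ab}$, with $g_{aa}=I$ and $g_{ba}=g_{ab}^{-1}$, such that $y_i^ag_{ab}=y_i^b$ and $z_j^a=g_{ab}z_j^b$ on $N_a\cap N_b$.*

**Definition 5.** *A **section** with nonempty domain $S\subseteq\mathcal A$ is a family $(y^a)_{a\in S}$ of matrices with $r$ columns such that $y^ag_{ab}=y^b$ for all $a,b\in S$. A **column section** satisfies $z^a=g_{ab}z^b$ instead. A section is **maximal** if it cannot be extended to a larger domain.*

The method extends each node to as many charts as it can, including charts in which that node is corrupted.

> **Algorithm 1: Gluing**
>
> **Input:** an atlas. **Output:** a matrix $\hat X$.
>
> 1. For each row $i$ lying in some chart, extend the section $(y_i^a)_{a:\,i\in N_a}$, one chart at a time, to a maximal section $\bar y_i$.
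> 2. In the same way, find a maximal column section $\bar z_j$ for each column $j$ lying in some chart.
> 3. Set $\hat X_{ij}=\bar y_i^a\bar z_j^a$ for any $a$ in both domains. If $i$ or $j$ lies in no chart, set $\hat X_{ij}=0$.

We will prove that the two domains in step 3 meet and that the output has small rank.

## 5 Breakdown Analysis

We first take $r=1$ and the random bipartite graph $\mathcal G_{n,n,p}$, where $np\ge(1+\eta)\log n$ for a fixed $\eta>0$. Say that a class of algorithms has *threshold* $F^*$ if, for each fixed $\epsilon\in(0,1)$, the following holds with high probability: every $F\le(1-\epsilon)F^*$ is tolerated by some member, and no $F\ge(1+\epsilon)F^*$ is.

**Theorem 1(a).** *Fix $k\ge1$ and let $h=\lceil k/2\rceil$. The algorithms of output rank at most $k$ have threshold*

$$\min\Big\{\frac\delta2,\ \frac{h}{2h+1}\Delta\Big\}.$$

**Theorem 1(b).** *M-MSR, run with parameter $F$, has threshold $\min\{\delta/2,\ np/3\}$.*

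When $np\gg\log n$, all degrees are $(1+o(1))np$, and we obtain the following fractions.

| Method | Threshold for $F/(np)$ |
|---|---|
| M-MSR | $1/3$ |
| Best algorithm of output rank 1 or 2 | $1/3$ |
| Best algorithm of output rank 3 or 4 | $2/5$ |
| Best algorithm of output rank 5 or 6 | $3/7$ |

In this regime M-MSR is asymptotically optimal among all rank-one estimators, with no assumption on skew.

Theorem 1(b) also revises two statements in [1]. The claim there that any constant fraction of adversaries causes failure substitutes a growing $F$ into a threshold proved for fixed $F$. Also, $(2F+1)$-robustness is not necessary for M-MSR. That property requires one of any two disjoint nonempty node sets to contain a node with $2F+1$ neighbors outside it. Splitting the graph in half shows that it already fails at $F=(1/4+\epsilon)np$.

Theorem 1(a) follows from our main result, which holds for every graph and all $r,h\ge1$.

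**Theorem 2(a).** *Suppose $\Delta\ge(2h+1)r$ and*

$$F\ge\frac{h}{2h+1}\Delta+\sqrt{2\Delta\log\Delta}+hr.$$

*Then every algorithm that tolerates $F$ has output rank at least $(2h+1)r$. If all entries are revealed, the displayed condition can be replaced by $F\ge hn/(2h+1)$.*

**Theorem 2(b).** *Suppose some algorithm tolerates $F$ and*

$$F<\frac{h}{2h+1}\Delta-3h(r-1).\tag{2}$$

*Then an algorithm of output rank at most $(2h-1)r$ tolerates $F$.*

So once recovery is possible, the required rank depends on the graph essentially only through $\Delta$. Overspecifying the rank by a factor below three gains only lower-order terms. For a fully revealed rank-one matrix, the two bounds meet.

**Corollary 1.** *Let $r=1$ and $F<n/2$, and let all entries be revealed. The least output rank of an algorithm that tolerates $F$ is*

$$2\left\lfloor\frac F{n-2F}\right\rfloor+1.$$

The proof of Theorem 2(b) enumerates all explanations. For $r=1$, reducing the rank does not require this.

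**Theorem 3.** *Let $r=1$, assume (2), and suppose $\gamma=1-2F/\delta>0$. From any matrix $Z$ that is correct on the normal entries, one can compute a matrix of rank at most $2h-1$ that is also correct on them, using $n^{O(1/\gamma)}$ arithmetic operations.*

With all entries revealed, we may take $Z=X$, and then $\gamma>1/(2h+1)$. So Corollary 1 is attained in polynomial time for each fixed output rank.

The proofs are in the appendices.

### 5.1 Applying the lower bound to crowdsourcing

Let the rows and columns be two pools of workers. Assign each binary task, with a uniformly random true label, to a pair in $\Omega$. In the single-coin Dawid–Skene model, the two answers have uniform marginals and correlation $s_is_j$, where $s_i,s_j$ are the skills. This determines their joint law.

Take $h=1$, $F$ as in Theorem 2(a), and $M^0_{ij}=1/4$ in (1). Each of the three explanations in Lemma 2 below factors into skills in $(0,1]$. An adversary who sees its partner's answer can produce the correlation $X_{ij}$. The three scenarios then give the same distribution of answers. Hence, however many tasks are used, no estimated skill vector is consistent in all three, even up to rescaling one pool against the other.

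## 6 Discussion and Conclusions

We determined how the rank of an estimate limits its tolerance to corrupted rows and columns. The critical fractions are $h/(2h+1)$ for every fixed true rank. On random graphs with $np\gg\log n$, M-MSR attains the first of them, and any asymptotic improvement needs output rank at least three.

Our upper bounds assume noiseless normal entries and factors in general position. On general graphs, the two parts of Theorem 2 leave a window of width $O(\sqrt{\Delta\log\Delta}+hr)$ around each transition. We have not studied the cost of computing the matrix $Z$ of Theorem 3 on sparse graphs, efficient rank reduction for $r>1$, or the accuracy of predicted labels.

## Broader Impact

The attack in this paper applies to any system that stores its estimate as low-rank factors. The matching upper bound tells designers how many additional factors suffice in this model.

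## References

[1] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*, 2020.

[2] D. Gamarnik and S. Misra. A note on alternating minimization algorithm for the matrix completion problem. *IEEE Signal Processing Letters*, 2016.

[3] S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR*, 2020.

[4] Y. Chen, H. Xu, C. Caramanis and S. Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254.

[5] O. Klopp, K. Lounici and A. Tsybakov. Robust matrix completion. arXiv:1412.8132.

[6] L. Ding, L. Jiang, Y. Chen, Q. Qu and Z. Zhu. Rank overspecified robust matrix recovery: Subgradient method and exact recovery. arXiv:2109.11154.

[7] M. Fischer, N. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

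[8] J. Considine, M. Fitzi, M. Franklin, L. Levin, U. Maurer and D. Metcalf. Byzantine agreement given partial broadcast. *Journal of Cryptology*, 2005.

[9] A. Pelc and D. Peleg. Broadcasting with locally bounded Byzantine faults. *Information Processing Letters*, 2005.

[10] H. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE JSAC*, 2013.

[11] N. Vaidya, L. Tseng and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

[12] H. Zhang, E. Fata and S. Sundaram. A notion of robustness in complex networks. *IEEE Transactions on Control of Network Systems*, 2015.

[13] N. Alon, E. Mossel and R. Pemantle. Distributed corruption detection in networks. arXiv:1505.05637.

[14] T. Zaslavsky. Biased graphs. I. Bias, balance, and gains. *Journal of Combinatorial Theory B*, 1989.

[15] P. Frankl and Z. Füredi. An exact result for 3-graphs. *Discrete Mathematics*, 1984.

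[16] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

[17] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[18] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

## A Breakdown Analysis for Arbitrary Graphs

### A.1 Proof of Theorem 2(a)

We begin with an obstruction that applies at every output rank.

**Lemma 1.** *If $\delta\le2F+r-1$ and $\delta<n$, no algorithm tolerates $F$.*

*Proof.* By symmetry, let row $i$ have degree $\delta$, and let $j_0$ be a column not adjacent to it. Partition its neighbors into $B,B',J$ with $|B|,|B'|\le F$ and $|J|\le r-1$. Take a positive $M\in\mathcal M_r$. By independence, some row vector $w$ has $wz_j=0$ for $j\in J$ and $wz_{j_0}\ne0$. Adding a small nonzero multiple of $w$ to $y_i$ gives a positive $M'\in\mathcal M_r$.

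Let $X$ equal $M'$ on $\{i\}\times B$ and $M$ elsewhere. Both $(M,B)$ and $(M',B')$ explain the data. They disagree at $(i,j_0)$, which is normal in both. $\square$

**Lemma 2.** *Let $q=2h+1$. Suppose the nodes are colored by $\mathbb Z_q$ so that each color has at least $r$ rows and $r$ columns, and any $h$ cyclically consecutive colors form an $F$-local set. Then tolerating $F$ requires output rank at least $qr$.*

*Proof.* Use the data (1). For $a\in\mathbb Z_q$, let $B_a$ consist of the nodes whose color is outside $\{a,\dots,a+h\}$. This set is $F$-local. For $x\notin B_a$, write $c(x)=a+\ell(x)$ with $0\le\ell(x)\le h$, and put $\ell=0$ on $B_a$. Then

$$M^a_{ij}=2^{\ell(i)-\ell(j)}M^0_{ij}$$

is a positive member of $\mathcal M_r$, and it equals $X$ on every entry with $i,j\notin B_a$. Hence $(M^a,B_a)$ is an explanation. Any two colors lie among some $h+1$ consecutive colors, so every entry is normal in some explanation. The output must therefore equal, or converge to, the whole matrix $X$.

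The matrix $C$ is circulant. Its eigenvalues, indexed by the $q$th roots of unity $\omega$, are

$$\sum_{t=-h}^h(2\omega)^t=(2\omega)^{-h}\,\frac{2^q-1}{2\omega-1}\ne0.$$

Choose $r$ rows and $r$ columns of each color. The resulting submatrix of $X$ is $C\otimes I_r$, multiplied on each side by an invertible block-diagonal matrix. So $X$ has rank at least $qr$, and it is not a limit of matrices of smaller rank. $\square$

The obstruction also applies to approximate recovery. Let $r=1$ and $M^0=\mathbf 1\mathbf 1^\top$, and give each color $n/q$ rows and $n/q$ columns. The eigenvalues above have modulus at least one, so $X$ has $q$ singular values of size at least $n/q$. Any matrix of smaller rank then has total squared error at least $n^2/q^3$ on the normal entries of one of the $q$ explanations.

*Proof of Theorem 2(a).* Suppose first that all entries are revealed. On each side, give color $a\in\{0,\dots,q-1\}$ to the indices in $(\lfloor an/q\rfloor,\lfloor(a+1)n/q\rfloor]$. Each color gets at least $r$ indices, and any $h$ consecutive colors get at most $\lceil hn/q\rceil\le F$. Lemma 2 applies.

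For a general graph we use the Lovász local lemma [17]. It states that if each of finitely many events has probability at most $P$ and is mutually independent of all but $K$ others, and $eP(K+1)\le1$, then with positive probability none occurs.

Color the nodes independently and uniformly. Call a node bad if some $h$ consecutive colors occupy more than $h\Delta/q+\sqrt{2\Delta\log\Delta}$ of its neighbors. Hoeffding's inequality gives $P=q\Delta^{-4}$, and we may take $K+1\le\Delta^2$. Since $\Delta\ge q\ge3$, some coloring has no bad node.

Now recolor $qr$ rows and $qr$ columns, giving each color $r$ of each. In any neighborhood, $h$ consecutive colors gain at most $hr$ nodes. Lemma 2 applies again. $\square$

### A.2 The structure of an atlas

Fix a nonempty atlas and assume (2). Put $\tau=r-1$. Then

$$\Delta-2F>6\tau.\tag{3}$$

Call a set $T$ of charts *balanced* if $g_{ab}g_{bc}=g_{ac}$ for all $a,b,c\in T$. Every set of at most two charts is balanced. Exchanging rows and columns replaces each $g_{ab}$ by its inverse transpose, which does not change the balanced sets. So every statement below about sections also holds for column sections.

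Let $D$ be the neighborhood of a node of degree $\Delta$. By the same symmetry, we may assume that $D$ consists of rows. Put $D_a=D\cap N_a$, so that $|D_a|\ge\Delta-F$.

**Lemma 3.** *If $\{a,b,c\}$ is unbalanced, then $|D_a\cap D_b\cap D_c|\le\tau$. Any four charts contain a balanced set of three, and any six contain a balanced set of four.*

*Proof.* A row common to $a,b,c$ satisfies $y_i^a(g_{ab}g_{bc}-g_{ac})=0$. If there are $r$ such rows, their independence forces balance.

Suppose four charts contain no balanced triple. Let $t_i$ be the number of them that contain $i\in D$. Summing $t_i\le2+\binom{t_i}3$ over $D$ gives

$$4(\Delta-F)\le2\Delta+4\tau.$$

Suppose six charts contain no balanced set of four. Then any four of them share at most $\tau$ rows of $D$. Summing $t_i\le3+\binom{t_i}4$ gives

$$6(\Delta-F)\le3\Delta+15\tau.$$

Both inequalities contradict (3). $\square$

The next lemma is the key step. It says that two charts suffice to certify that a section cannot be extended.

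**Lemma 4.** *The domain $S$ of a maximal section contains charts $a,b$, possibly equal, such that $\{a,b,m\}$ is unbalanced for every $m\notin S$. We call $\{a,b\}$ an **anchor** of $S$.*

*Proof.* We may assume $S\ne\mathcal A$. For $m\notin S$, define $f_m(a)=y^ag_{am}$ on $S$. If $f_m$ were constant, its value would extend the section to $m$. So no $f_m$ is constant. For $a,b\in S$ and $m,m'\notin S$, the definitions give

$$\{a,b,m\}\text{ balanced}\ \Longrightarrow\ f_m(a)=f_m(b),\tag{4}$$

$$\{a,m,m'\}\text{ balanced}\ \Longrightarrow\ f_m(a)\,g_{mm'}=f_{m'}(a).\tag{5}$$

Choose an inclusion-minimal $S_0\subseteq S$ on which no $f_m$ is constant. If $|S_0|=2$, then $S_0$ is an anchor by (4).

Suppose instead that $S_0$ contains distinct charts $a_1,a_2,a_3$. By minimality, for each $t\in\{1,2,3\}$ there is $m_t\notin S$ such that $f_{m_t}$ is constant on $S_0\setminus\{a_t\}$ and takes a different value at $a_t$. The three charts $m_t$ are therefore distinct.

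By Lemma 3, these six charts contain a balanced set $Q$ of size four. By (4), a pair from $\{a_1,a_2,a_3\}$ can be balanced with $m_t$ only if the pair omits $a_t$. So $Q$ cannot consist of three $a$'s and one $m$, or of two $a$'s and two $m$'s. After relabeling,

$$Q=\{a_1,m_1,m_2,m_3\}.$$

Next, $\{a_2,a_3,m_2,m_3\}$ contains a balanced triple. By (4), that triple cannot contain both $a_2$ and $a_3$. Exchanging the labels 2 and 3 if necessary, it is $\{a_2,m_2,m_3\}$. Applying (5) at $a_1$ and at $a_2$ gives

$$f_{m_2}(a_1)\,g_{m_2m_3}=f_{m_3}(a_1)=f_{m_3}(a_2)=f_{m_2}(a_2)\,g_{m_2m_3}.$$

Hence $f_{m_2}(a_1)=f_{m_2}(a_2)$, contrary to the choice of $m_2$. $\square$

Call an inclusion-maximal balanced set a *block*.

**Lemma 5.** *(i) The domain of every maximal section contains a block. (ii) Any two blocks intersect. (iii) There are at most $2h-1$ blocks.*

*Proof.* (i) An anchor of the domain is balanced, so it lies in a block. By Lemma 4, that block contains no chart outside the domain.

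For the other parts, note that every block $T$ has an anchor. Indeed, fix $a_0\in T$. Then $y^a=g_{a_0a}$ is a section on $T$. Any extension has invertible values, so it satisfies $g_{ab}=(y^a)^{-1}y^b$ and has a balanced domain. The section is therefore maximal, and Lemma 4 applies. Fix an anchor for each block.

(ii) Suppose two blocks are disjoint. Neither is all of $\mathcal A$, and pairs are balanced, so each anchor has two distinct charts. These four charts contain no balanced triple, contradicting Lemma 3.

(iii) For a block $T$ with anchor $\{a,b\}$, let $P_T=D_a\cap D_b$. By Lemmas 3 and 4,

$$|P_T|\ge\Delta-2F,\qquad |P_T\cap D_m|\le\tau\quad\text{for }m\notin T.\tag{6}$$

Every other block $T'$ omits $a$ or $b$, since otherwise Lemma 4 would give $T'\subseteq T$. Applying (6) to $T'$ and the omitted chart shows that $|P_T\cap P_{T'}|\le\tau$ for any two distinct blocks.

Suppose there are at least $2h$ blocks, and fix one of them. One chart $a$ of its anchor is omitted by at least $h$ other blocks $T_1,\dots,T_h$. The sets $P_{T_t}\setminus D_a$ have size at least $\Delta-2F-\tau$, and any two share at most $\tau$ rows. They all lie in $D\setminus D_a$, so

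$$F\ge h(\Delta-2F-\tau)-\binom h2\tau.$$

This gives $(2h+1)F\ge h\Delta-\binom{h+1}2\tau$, contradicting (2). $\square$

**Lemma 6.** *Under (2), Algorithm 1 is well defined and runs in time polynomial in $n$ and $|\mathcal A|$. Its output has rank at most $(2h-1)r$ and satisfies $\hat X_{ij}=y_i^az_j^a$ whenever $i,j\in N_a$.*

*Proof.* By Lemma 5, the domains of $\bar y_i$ and $\bar z_j$ contain blocks $T(i)$ and $T(j)$, and these intersect. If $a$ and $b$ both lie in both domains, then

$$\bar y_i^a\bar z_j^a=\bar y_i^ag_{ab}\bar z_j^b=\bar y_i^b\bar z_j^b.$$

So $\hat X$ is well defined and agrees with every chart. Testing whether a section extends to $m$ amounts to testing whether $f_m$ is constant, which gives the running time.

Fix a block $T$ and a chart $a\in T$. For each column $j$ lying in some chart, choose $b_j\in T\cap T(j)$. Every row $i$ with $T(i)=T$ satisfies

$$\hat X_{ij}=\bar y_i^a\,\big(g_{ab_j}\bar z_j^{\,b_j}\big).$$

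The second factor does not depend on $i$, so these rows span a space of dimension at most $r$. Summing over the at most $2h-1$ blocks bounds the rank. $\square$

### A.3 Proof of Theorem 2(b) and Corollary 1

*Proof of Theorem 2(b).* By (3), $n\ge\Delta\ge2F+r$. Since $F$ is tolerated, Lemma 1 then gives $\delta\ge2F+r$.

If the data have no explanation, output zero. Otherwise, since $F$ is tolerated, any two explanations agree on the entries that are normal in both. Choose one explanation for each set $B$ that occurs, and restrict its factors to its normal nodes. These charts satisfy conditions 1 and 2 of Definition 4.

Because $\delta\ge2F+r$, any two charts share at least $r$ rows and $r$ columns. On their overlap they give two full-rank factorizations of the same rank-$r$ matrix. Such factorizations differ by a unique invertible matrix $g_{ab}$, and uniqueness gives $g_{aa}=I$ and $g_{ba}=g_{ab}^{-1}$. So we have an atlas, and Lemma 6 completes the proof. $\square$

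*Proof of Corollary 1.* Returning $X$ tolerates $F$. Let $m=\lfloor F/(n-2F)\rfloor$. Then $F\ge hn/(2h+1)$ holds exactly when $h\le m$, and $n\ge2m+1$. Apply Theorem 2(b) with $h=m+1$ and, if $m\ge1$, Theorem 2(a) with $h=m$. For $m=0$, the lower bound of one is immediate. $\square$

## B Breakdown Analysis for Random Graphs

### B.1 Expansion

Put $d=np$, and let $A$ be the $n\times n$ indicator matrix of $\Omega$. With high probability, for positive constants depending only on $\eta$,

$$c_1d\le\delta\le\Delta\le c_2d,\qquad \|A-p\mathbf 1\mathbf 1^\top\|\le c_3\sqrt d.$$

The degree bounds follow from Chernoff's inequality. The last bound follows from [18, Theorem 5.2]: for a graph on $N$ nodes with independent edges of probability at most $p$, where $Np\ge c_0\log N$, the adjacency matrix is with high probability within $O(\sqrt{Np})$ of its mean in operator norm. We assume these bounds from now on.

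Write $d_S(x)$ for the number of neighbors of $x$ in $S$.

**Lemma 7.** *Fix $\theta>0$ and let $n$ be large.*

*(i) If $S$ lies on one side, at most $c_3^2|S|/(\theta^2d)$ nodes $x$ on the other side have $\big|d_S(x)-p|S|\big|\ge\theta d$.*

*(ii) If $S$ is any node set with $|S|\le\theta n/2$, at most $|S|/4$ nodes have $d_S(x)\ge\theta d$.*

*Proof.* The norm bound gives $\sum_x(d_S(x)-p|S|)^2\le c_3^2d|S|$, which proves (i). For (ii), apply (i) with $\theta/2$ to the rows and the columns of $S$ separately, and use $d\to\infty$. $\square$

### B.2 Proof of Theorem 1(a)

Let $F\le(1-\epsilon)\delta/2$ and $\theta=\epsilon c_1$, so that $\delta-2F\ge\theta d$. Delete any two $F$-local sets. The remaining graph has minimum degree at least $\theta d$, and we claim that it is connected.

In any component, each node on the larger side has at least $\theta d$ neighbors on the smaller side. By Lemma 7(ii), both sides therefore have more than $\theta n/2$ nodes. If there were two components, more than $\theta n/2$ columns would have no neighbor in a set of more than $\theta n/2$ rows. Lemma 7(i) allows only $O(n/d)$ such columns, which proves the claim.

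Two matrices in $\mathcal M_1$ that agree on the edges of a connected graph agree on all its row–column pairs. So any two explanations agree on their common normal entries, and filling in each entry from any explanation in which it is normal tolerates $F$. If also $F<h\Delta/(2h+1)$, Theorem 2(b) gives output rank at most $2h-1\le k$.

Conversely, if $F\ge(1+\epsilon)h\Delta/(2h+1)$, Theorem 2(a) forces output rank at least $2h+1>k$. If the minimum in the theorem is $\delta/2$, then $\delta<n$, and Lemma 1 rules out every $F\ge\delta/2$. $\square$

### B.3 Proof of Theorem 1(b)

*(Sufficiency.)* Let $F\le(1-\epsilon)\min\{\delta/2,d/3\}$, and again put $\theta=\epsilon c_1$. Fix an explanation $(M,B)$ with $M_{ij}=y_iz_j$ and positive factors. Give normal rows the values $\kappa_i=u_i/y_i$ and normal columns the values $\kappa_j=z_j/v_j$.

In these coordinates, a normal node receives the value of each normal neighbor, together with at most $F$ other numbers. After trimming, it takes a weighted arithmetic mean if it is a row, and a weighted harmonic mean if it is a column. Any number outside the current range of normal values comes from $B$ and is discarded. Thus the ranges are nested.

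Let $[\kappa_0^-,\kappa_0^+]$ be the initial range. On it, both means have partial derivatives at least $\rho=\alpha(\kappa_0^-/\kappa_0^+)^2$. Let $[\kappa^-,\kappa^+]$ be the range at the start of some round. Since $\delta>2F$, the $(F+1)$st smallest number that a node receives is retained. So in all later updates, for any $\xi\ge0$:

> $(*)$ A normal node that receives $F+1$ numbers at most $\kappa^+-\xi$ takes a new value at most $\kappa^+-\rho\xi$.

The symmetric statement holds at the lower end of the range.

Since $B$ is $F$-local, Lemma 7(i) shows that its set $B'$ of columns satisfies $p|B'|\le F+\epsilon d/3\le d/3$. So at least $2n/3$ columns are normal. Put $\xi=(\kappa^+-\kappa^-)/2$. At least half of the normal columns lie on one side of the midpoint. By symmetry, assume that a set $S$ of at least $n/3$ normal columns has values at most $\kappa^+-\xi$.

Count each update of the rows, and each update of the columns, as one step. Let $E_t$ be the set of normal nodes updated in step $t$ whose new value exceeds $\kappa^+-\rho^t\xi$. Since $p|S|\ge F+\epsilon d/3$, Lemma 7(i) and $(*)$ give $|E_1|=O(n/d)\le\theta n/2$.

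A node updated in step $t+1$ with fewer than $\theta d$ neighbors in $E_t$ has more than $\delta-F-\theta d\ge F$ normal neighbors outside $E_t$. By $(*)$, it is not in $E_{t+1}$. Lemma 7(ii) now gives $|E_{t+1}|\le|E_t|/4$.

After $O(\log n)$ steps, two consecutive sets $E_t$ are empty. The length of the range has then shrunk by a factor $1-\rho^{O(\log n)}/2$, which does not depend on the starting round. So all normal values tend to one positive limit, and $u_iv_j=M_{ij}\kappa_i/\kappa_j\to M_{ij}$.

*(Necessity.)* If $F\ge\delta/2$, use Lemma 1 when $\delta<n$, and Theorem 2(a) when $\delta=n$. So assume $(1+\epsilon)d/3\le F<\delta/2$.

Before drawing the graph, color each side by $\mathbb Z_3$ as evenly as possible. Call a node *heavy* if it has more than $(1+\epsilon/2)d/3$ neighbors of one color. By the Chernoff and Markov inequalities, with high probability there are at most $ne^{-c_4d}$ heavy nodes, where $c_4=c_4(\epsilon)>0$. The set $W$ of heavy nodes and their neighbors therefore has size $o(n)$.

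Starting from $W$, repeatedly add a node that has at least $\epsilon d/6$ neighbors in the current set. The final set $W^*$ has size at most $2|W|$. Otherwise, when the size reached $2|W|$, the $|W|$ added nodes would contradict Lemma 7(ii).

Recolor the nodes of $W$ that have color 0 with color 1. Let $B$ be the set of nodes that still have color 0. Heavy nodes have no neighbor in $B$ and other nodes have at most $F$, so $B$ is $F$-local. Use the data (1) with $h=1$ and $M^0=u(0)v(0)^\top$. As in Lemma 2, there is an explanation $(M,B)$ with $M=X$ on all normal entries.

We show by induction that nodes outside $W^*$ never change. Consider such a node. Its neighbors outside $W^*$ send its own current value if they share its color. Those of a second color send twice that value, and those of the third send half. Counting its neighbors in $W^*$ as well, it receives at most

$$(1+\epsilon/2)\frac d3+\frac{\epsilon d}6\le F$$

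numbers strictly above its value, and at most as many strictly below. It discards all of these. Since $\delta>2F$, some number remains, so its value is unchanged.

Finally, choose a row $i$ of color 1 and a column $j$ of color 2, both outside $W^*$. They are normal, and $M_{ij}=u_i(0)v_j(0)/2$. The estimate of this entry stays at $u_i(0)v_j(0)$, so M-MSR fails. $\square$

## C Rank Reduction in Polynomial Time

*Proof of Theorem 3.* By Lemma 6, it suffices to build an atlas of size $n^{O(1/\gamma)}$ with one chart that reproduces all the normal entries.

*Construction.* For each $(i_0,j_0)$ with $Z_{i_0j_0}\ne0$, put

$$y_i=Z_{ij_0},\qquad z_j=Z_{i_0j}/Z_{i_0j_0}.$$

Let $W$ be the set of nodes at which these numbers are nonzero. Let $H$ be the bipartite graph on $W$ that joins $i$ to $j$ when $Z_{ij}\ne y_iz_j$.

For each $S\subseteq W$ with $|S|\le8/\gamma$, let $W_S$ be $W$ with all $H$-neighbors of $S$ removed. Let $N$ consist of the nodes of $W_S$ that have fewer than $\gamma n/4$ $H$-neighbors in $W_S$. Keep the chart $(N,y,z)$ if the complement of $N$ is $F$-local. This takes $n^{O(1/\gamma)}$ operations.

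*The charts form an atlas.* Only condition 3 needs proof. Counting edges shows that an $F$-local set has at most $Fn/\delta$ nodes on each side. So two charts $a,b$ share a set $I$ of rows and a set $J$ of columns with $|I|,|J|\ge\gamma n$.

Fix $i\in I$. For all but fewer than $\gamma n/2$ columns $j\in J$, we have $y_i^az_j^a=Z_{ij}=y_i^bz_j^b$, and hence

$$y_i^b/y_i^a=z_j^a/z_j^b.$$

These columns make up more than half of $J$, so any two rows of $I$ share one. By the symmetric count, every column of $J$ satisfies the equality with some row of $I$. All these ratios therefore equal a single nonzero number, which we take as $g_{ab}$.

*One chart covers the truth.* Let $N^*$ be the set of normal nodes, and choose $i_0,j_0\in N^*$. Then $y_iz_j=M_{ij}=Z_{ij}$ on the normal entries, so $N^*$ is an independent set of $H$.

Start with $S=\emptyset$. While some node of $N^*$ has at least $\gamma n/4$ $H$-neighbors in $W_S$, add it to $S$. Each addition removes at least $\gamma n/4$ nodes from $W_S$, none of them in $N^*$. The process therefore stops with $|S|\le8/\gamma$ and $N^*\subseteq N$. The complement of $N$ is contained in the corrupted set, so it is $F$-local, and this chart is kept. $\square$
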